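# A Short Convergence Proof for a Projected Subgradient Method in Quasiconvex Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhao, Köbis, Yao and Yao introduced a projected subgradient method for minimizing finitely many Lipschitz continuous, essentially quasiconvex functions over a closed convex subset of $\mathbb R^n$. For their diminishing step sizes, they proved convergence to a Pareto efficient solution under two conditions: some feasible point is at least as good as every iterate, and an objective with the largest gap always receives a weight bounded away from zero. We give a short, self-contained proof of this theorem under the same hypotheses. It rests on a single monotone quantity, and it needs neither an estimate of the search direction nor the quasi-Fejér convergence theorem. The same quantity shows that, if the condition on the weights is dropped, the iterates still converge and their limit is weakly Pareto efficient.

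**Keywords** Multiobjective optimization · Pareto optimality · Quasiconvex functions · Projected subgradient method · Plastria subdifferential

**Mathematics Subject Classification** 65K05 · 90C26 · 90C29

## 1 Introduction

In multiobjective optimization, several criteria are minimized over one feasible set. Since the criteria usually conflict, one looks for *Pareto efficient* points, at which no criterion can be improved without worsening another. For background and applications, see [12].

Many algorithms for such problems descend from scalar ones. For a single convex objective, convergence of the iterates of the subgradient method is classical, see Correa and Lemaréchal [8], Alber et al. [3] and the more recent treatment in [1]. Kiwiel [11] studied the quasiconvex case. For vector objectives, Graña Drummond and Iusem [10] developed a projected gradient method. Subgradient methods for convex problems were given by Bello Cruz [4], Brito et al. [6] and Bento et al. [5]. Cruz Neto et al. [9] treated unconstrained quasiconvex problems by means of the subdifferential of Plastria [13].

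This paper concerns the method of Zhao, Köbis, Yao and Yao [16], which allows constraints, nondifferentiable quasiconvex objectives, relaxed steps and varying weights. Their main result [16, Theorem 4.1] states that, under conditions A1 and A2 recalled in Sect. 4, the iterates converge to a Pareto efficient solution. Their proof is the only one we know in this generality. It bounds the search direction, uses that bound to derive a distance estimate, establishes quasi-Fejér convergence, and combines a theorem of Burachik et al. [7] with a sequence of estimates for lower limits.

We prove the same theorem from one lemma. Writing the new iterate as a convex combination *before* estimating its distance to a feasible point removes the search direction from the analysis. Adding the tail of the error series to the squared distance then gives a nonincreasing quantity. Its monotonicity yields boundedness, a suitable cluster point and convergence of the whole sequence.

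The tools are old, and our contribution is the shorter route. The lemma is a relaxed form of the standard subgradient inequality, see [8, Lemma 1.1] and [1, Lemma 4]. Absorbing summable errors into a monotone quantity is a familiar device, used for instance by Robbins and Siegmund [14] and in proofs of quasi-Fejér theorems. The comparison set $T$, the largest objective gap and the closing dominance argument are taken from [16].

The paper is organized as follows. Section 2 fixes the notation, and Sect. 3 recalls the algorithm. Section 4 contains the complete proof. Section 5, which is not needed for that proof, shows what remains true without A2. Section 6 concludes.

## 2 Preliminaries and Auxiliary Results

We use the Euclidean inner product and norm on $\mathbb R^n$. The relations $\le$ and $<$ between vectors are understood in every component. Let $C\subseteq\mathbb R^n$ be nonempty, closed and convex, let $F=(f_1,\dots,f_m):\mathbb R^n\to\mathbb R^m$, and consider
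$$\min_{x\in C}F(x).\tag{1}$$

**Definition 2.1** A point $x^*\in C$ is a *Pareto efficient solution* of (1) if every $y\in C$ with $F(y)\le F(x^*)$ satisfies $F(y)=F(x^*)$. It is a *weak Pareto efficient solution* if no $y\in C$ satisfies $F(y)<F(x^*)$.

A function $f:\mathbb R^n\to\mathbb R$ is *quasiconvex* if its sublevel sets are convex. It is *essentially quasiconvex* if, in addition, all its local minimizers are global. As in [16], we use the following variant of Plastria's subdifferential [13, 15].

**Definition 2.2** The set $\partial^{\le}f(x)$ consists of all $s\in\mathbb R^n$ such that
$$\langle s,x-z\rangle\ge f(x)-f(z)\quad\text{whenever } f(z)\le f(x).\tag{2}$$

Let $P_C(u)$ denote the point of $C$ nearest to $u$. We need only the textbook inequality
$$\|P_C(u)-z\|\le\|u-z\|,\qquad u\in\mathbb R^n,\ z\in C.\tag{3}$$
It follows by expanding $\|(u-p)-(z-p)\|^2$ with $p=P_C(u)$ and using the optimality condition $\langle u-p,z-p\rangle\le0$.

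## 3 The Algorithm

We keep the setting of [16] throughout.

**Assumption 3.1** Each $f_i$ is essentially quasiconvex and Lipschitz continuous on $\mathbb R^n$ with constant $L>0$.

The parameters $\alpha_k\ge0$ and $\gamma_k\in(0,1]$ satisfy
$$\sum_{k=0}^\infty\gamma_k\alpha_k=\infty,\qquad\sum_{k=0}^\infty\alpha_k^2<\infty.\tag{4}$$
For each $k$, we are given a nonempty set $I_k\subseteq\{1,\dots,m\}$ and weights $\lambda_i^k\ge0$, $i\in I_k$, with sum $1$. We put $\lambda_i^k=0$ for $i\notin I_k$.

**Algorithm 3.1** ([16])

*Step 0.* Choose $x_0\in C$ and set $k=0$.

*Step 1.* For $i=1,\dots,m$, choose $s_i^k\in\partial^\le f_i(x_k)$ with $\|s_i^k\|\le L$. If a weak Pareto point is sought, stop when some $s_i^k$ vanishes. If a Pareto point is sought, stop when all of them vanish. Otherwise, put
$$\eta_k=\max\Big\{1,\max_{i\in I_k}\|s_i^k\|\Big\},\qquad g_k=\frac1{\eta_k}\sum_{i}\lambda_i^ks_i^k,$$
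$$v_k=\operatorname*{argmin}_{v\in C-x_k}\Big\{\alpha_k\langle g_k,v\rangle+\tfrac12\|v\|^2\Big\}.\tag{5}$$

*Step 2.* Set $x_{k+1}=x_k+\gamma_kv_k$, increase $k$ by one and return to Step 1.

**Remark 3.1** Under Assumption 3.1, every set $\partial^\le f_i(x)$ contains a vector of norm at most $L$, see [13, Theorem 2.3] and [15, Propositions 2.4 and 2.6]. This shows that Step 1 can be carried out, and it plays no part in the convergence proof.

If $s_i^k=0$, then $x_k$ minimizes $f_i$ by (2). Hence a run that stops returns a solution of the requested kind. As in [16], we assume from now on that $\{x_k\}$ is infinite.

## 4 Convergence Analysis

For $z\in C$, define
$$V_k(z):=\|x_k-z\|^2+\sum_{j\ge k}\gamma_j\alpha_j^2 .$$
By (4), the sum is finite and tends to $0$ as $k\to\infty$.

**Lemma 4.1** *All iterates lie in $C$, and for every $z\in C$ and every $k$,*
$$V_{k+1}(z)\le V_k(z)-2\gamma_k\alpha_k\langle g_k,x_k-z\rangle.\tag{6}$$

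*Proof* The function minimized in (5) equals $\frac12\|v+\alpha_kg_k\|^2$ up to a constant. Hence $x_k+v_k=P_C(x_k-\alpha_kg_k)$, and
$$x_{k+1}=(1-\gamma_k)x_k+\gamma_kP_C(x_k-\alpha_kg_k).$$
In particular, the iterates stay in $C$. Convexity of $\|\cdot\|^2$, inequality (3) and $\|g_k\|\le1$ give
$$\begin{aligned}\|x_{k+1}-z\|^2&\le(1-\gamma_k)\|x_k-z\|^2+\gamma_k\|x_k-z-\alpha_kg_k\|^2\\&\le\|x_k-z\|^2-2\gamma_k\alpha_k\langle g_k,x_k-z\rangle+\gamma_k\alpha_k^2,\end{aligned}$$
which is (6). □

The two conditions of [16] are as follows.

**A1.** The set $T:=\{z\in C: F(z)\le F(x_k)\text{ for all }k\}$ is nonempty.

**A2.** There is $\underline\lambda>0$ such that, for every $z\in T$ and every $k$, some index $i$ maximizing $f_i(x_k)-f_i(z)$ over $\{1,\dots,m\}$ belongs to $I_k$ and satisfies $\lambda_i^k\ge\underline\lambda$.

**Theorem 4.1** ([16, Theorem 4.1]) *In the setting of Sect. 3, suppose that A1 and A2 hold. Then $\{x_k\}$ converges to a Pareto efficient solution of (1).*

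*Proof* Let $z\in T$. Put $\varphi_z(x)=\max_i\{f_i(x)-f_i(z)\}$ and $c=\underline\lambda/\max\{1,L\}$. All the gaps $f_i(x_k)-f_i(z)$ are nonnegative, so (2), A2 and $\eta_k\le\max\{1,L\}$ give
$$\langle g_k,x_k-z\rangle\ge\frac1{\eta_k}\sum_i\lambda_i^k\big(f_i(x_k)-f_i(z)\big)\ge c\,\varphi_z(x_k)\ge0 .$$
By (6), therefore,
$$0\le V_{k+1}(z)\le V_k(z)-2c\,\gamma_k\alpha_k\,\varphi_z(x_k)\le V_k(z)\qquad\text{for all } z\in T \text{ and all } k.\tag{7}$$

Fix $z\in T$. By (7), the sequence $\{x_k\}$ is bounded and $\sum_k\gamma_k\alpha_k\varphi_z(x_k)<\infty$. Since $\sum_k\gamma_k\alpha_k=\infty$, we have $\liminf_k\varphi_z(x_k)=0$. By continuity, $\{x_k\}$ thus has a cluster point $x^*\in C$ with $F(x^*)\le F(z)$.

It follows that $x^*\in T$, so $V_k(x^*)$ is nonincreasing by (7). It tends to $0$ along a subsequence, and hence it tends to $0$. Thus $x_k\to x^*$.

The limit does not depend on $z$, so $F(x^*)\le F(z)$ for every $z\in T$. Any $y\in C$ with $F(y)\le F(x^*)$ lies in $T$, and therefore satisfies $F(y)=F(x^*)$. □

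**Remark 4.1** (Comparison with [16])

(i) In [16], the squared distance is expanded around $x_k$. This produces terms in $v_k$, which are controlled by a separate bound on $\|v_k\|$ and a chain of estimates based on the variational inequality for the projection [16, Lemma 4.1 and Proposition 4.2]. No such terms arise above.

(ii) The quasi-Fejér results [16, Propositions 2.3 and 4.3], the first of which is imported from [7], are not used. In their place we need only that a monotone sequence with a null subsequence tends to zero.

(iii) Condition A2 is applied once, before summation. The weights then disappear, and only one lower limit has to be taken.

**Remark 4.2** Once the subgradients in Step 1 are given, the proof uses only lower semicontinuity of the $f_i$. Moreover, the second condition in (4) enters only through $\sum_k\gamma_k\alpha_k^2<\infty$. For example, Theorem 4.1 remains true for $\alpha_k=\gamma_k=(k+1)^{-1/2}$, a choice that (4) excludes.

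## 5 Convergence Without Condition A2

It is pointed out in [16, Sect. 5] that A2 can be hard to ensure in advance. As a supplement, we show with Lemma 4.1 that convergence itself does not depend on it. The statement is modeled on the theorem of Aharoni and Censor [2] for block-iterative projections with variable weights.

**Theorem 5.1** *In the setting of Sect. 3, suppose that A1 holds. Then $\{x_k\}$ converges to a weak Pareto efficient solution of (1). If, in addition, $\sum_k\gamma_k\alpha_k\lambda_i^k=\infty$ for every $i$, then the limit is Pareto efficient.*

*Proof* Fix $z\in T$ and put
$$t_i^k=\frac{2\gamma_k\alpha_k\lambda_i^k}{\eta_k},\qquad d_k=\sum_it_i^k\big(f_i(x_k)-f_i(z)\big)\ge0 .$$
By (2) and (6), $V_{k+1}(z)\le V_k(z)-d_k$. Hence $\sum_kd_k<\infty$ and $\{x_k\}$ is bounded. Let $x^*\in C$ be a cluster point. Choose $r>0$ such that $2Lr\le f_i(x^*)-f_i(z)$ for each $i$ for which this difference is positive. We claim that
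$$\langle s_i^k,x^*-x_k\rangle\le f_i(x_k)-f_i(z)\quad\text{for all } i,\text{ whenever }\|x_k-x^*\|\le r.\tag{8}$$
If $f_i(x^*)\le f_i(z)$, then $f_i(x^*)\le f_i(x_k)$, so the left side is nonpositive by (2), while the right side is nonnegative. Otherwise, the left side is at most $Lr$, and the right side is at least $2Lr-Lr$. This proves (8).

By (6) and (8), $V_{k+1}(x^*)\le V_k(x^*)+d_k$ whenever $V_k(x^*)\le r^2$. Consequently,
$$W_k:=\min\{V_k(x^*),r^2\}+\sum_{j\ge k}d_j$$
is nonincreasing, because in the remaining case the minimum already equals $r^2$ and cannot grow. A subsequence of $\{W_k\}$ tends to $0$. Hence $W_k\to0$ and $x_k\to x^*$.

Let $J$ be the set of indices $i$ with $\sum_k\gamma_k\alpha_k\lambda_i^k=\infty$, or equivalently $\sum_kt_i^k=\infty$. It is nonempty by (4). Suppose that $y\in C$ satisfies $F(y)\le F(x_k)$ for all $k\ge k_0$. Summing (6) at $y$ and using (2), we obtain $\sum_{k\ge k_0}t_i^k(f_i(x_k)-f_i(y))<\infty$ for every $i$. Since $f_i(x_k)\to f_i(x^*)$, this forces
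$$f_i(x^*)=f_i(y)\quad\text{for all } i\in J.\tag{9}$$
A point $y\in C$ with $F(y)<F(x^*)$ would satisfy the supposition and violate (9). So $x^*$ is weakly Pareto efficient.

If $J=\{1,\dots,m\}$, then (9) gives $F(x^*)=F(y)$ for all $y\in T$. Thus $x^*\in T$, and efficiency follows as in Theorem 4.1. □

The additional condition holds, for instance, when the objectives are used one at a time in cyclic order, with $\gamma_k=1$ and $\alpha_k=1/(k+1)$. Some condition on the weights is needed for Pareto efficiency, as the next example shows.

**Example 5.1** Let $C=[0,1]^2$, $F(x)=x$, $L=1$ and $x_0=(0,1)$. Take $I_k=\{1\}$, and let $s_i^k$ be the $i$th unit vector. Then $x_k=(0,1)$ for all $k$, so A1 holds. The limit is weakly Pareto efficient, but it is dominated by the origin.

## 6 Conclusion and Outlook

The convergence theorem of [16] follows, under its original hypotheses, from the monotonicity relation (7). Without A2, the iterates still converge, and their limit is weakly Pareto efficient. Both results require A1, which is a condition on the generated sequence. It would be useful to have criteria for A1 that involve only the problem data and the parameters.
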